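# Blunt Bunching with Any Number of Skills

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize optimal policy for the least skilled workers in a nonlinear taxation model with any number $d\ge2$ of skills. Utility is linear in consumption, output is a CES aggregate of tasks other than Cobb–Douglas, skills have a smooth positive density on a box, and the planner puts positive weight on the worst-off worker. We prove that if the task ratios in feasible jobs are bounded, by any constant, then for every such density the optimal menu near the least skilled type is exactly one-dimensional. Workers climb a single job ladder, and each job pools a $(d-1)$-dimensional simplex of types. This is the blunt bunching that Boerma, Tsyvinski, and Zimin found numerically with two skills. When tasks are substitutes and their ratios are unrestricted, the result holds in every economy that is symmetric across tasks, and part of the ladder survives in all nearby economies. On the ladder, the classic optimal tax formula holds bunch by bunch, and tax wedges tend to 100 percent at an explicit rate. In symmetric economies we obtain the ladder in closed form.

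## 1 Introduction

We determine how an optimal tax system treats the least skilled workers when skills have many dimensions.

The obstacle to such a result is bunching. When different workers receive the same allocation, the first-order approach fails. The optimality conditions that replace it involve an unknown partition of workers into bunches. Boerma, Tsyvinski, and Zimin (2022), henceforth BTZ, compute this partition for an estimated economy with cognitive and manual skills. At the bottom of the distribution, their planner ignores comparative advantage and assigns jobs by a single skill index. They call this blunt bunching. A computation cannot tell whether this pooling is exact, whether it depends on the estimated distribution, or what replaces it with three or more skills.

We answer these questions in a version of their model with $d\ge2$ tasks, linear consumption utility, a CES technology, and positive weight on the worst-off worker. Firms enter only through a given wage schedule.

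Our main result is that, near the least skilled type, the optimal menu is a smooth curve along which every task increases. The workers who take a given job fill an entire hyperplane section of the type space. This holds for every smooth positive skill density on a box, provided that the task ratios in feasible jobs are bounded. The bound is arbitrary. When tasks are complements, it is slack on the whole ladder.

When tasks are substitutes, as in BTZ, the bound may bind. We therefore also treat unrestricted ratios. The result then holds in all economies that are symmetric across tasks, and a positive measure of workers remains bluntly bunched in all nearby economies. For the remaining economies with unrestricted ratios we prove only an alternative: either the bottom is bluntly bunched, or jobs near the bottom become arbitrarily specialized.

Knowing the bunches gives a tax formula with no unknown convexity multiplier. The average wedge on each bunch satisfies the formula of Diamond (1998). One minus the wedge vanishes at the bottom like the power $d-1$ of the distance to the least skilled type. In symmetric economies, the allocation on the ladder is explicit.

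The proof has two parts. A monotonicity formula shows that the optimum looks more and more like a ladder as we zoom in on the least skilled type. A rigidity theorem then shows that an optimum close to this limiting ladder is exactly a ladder.

**Literature.** Armstrong (1996) shows that a multiproduct monopolist excludes some consumers when the type space is strictly convex. In the economies we characterize, the marginal product of a small job is unbounded and almost every worker works. The ladder takes the place of exclusion. Rochet and Choné (1998) show that bunching is robust and characterize optima by a sweeping condition. We use a quantitative form of that condition.

The closest rigorous results concern the monopolist's problem on a square, with uniform density and quadratic cost. Building on McCann and Zhang (2024), McCann, Rankin, and Zhang (2026) show that $C^{1,1}$ solutions have blunt bunching when the square is far from the origin, and none when it is close. In higher dimensions they show that bunches reach the boundary. Chen, Figalli, and Zhang (2026) and McCann, O'Brien, and Rankin (2026) study regularity in the plane. O'Brien (2026) studies the limit of high demand in any dimension, using a different monotonicity formula. Bergemann, Bonatti, Haupt, and Smolin (2021) and Yang (2026) obtain ordered menus from assumptions that order the types. To our knowledge, none of this work shows that a part of the optimal menu is one-dimensional for an arbitrary smooth density, even with two characteristics.

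In taxation, Kleven, Kreiner, and Saez (2009) treat a binary second choice. Lehmann, Renes, Spiritus, and Zoutman (2021) and Golosov and Krasikov (2025) use the first-order approach.

Several of our tools come from elsewhere. The differentiability argument adapts Carlier and Lachand-Robert (2001). Using dilations to classify limits is standard for free boundary problems (Weiss, 1999), and our iteration follows De Giorgi's scheme of excess decay. The new work is in building comparison policies that respect all incentive constraints.

## 2 Environment

**Workers.** There are $d\ge2$ tasks. A worker with skill $\alpha_i$ and effort $\ell_i$ delivers $\alpha_i\ell_i$ units of task $i$ and has utility $c-\sum_i\ell_i^\rho$. Following BTZ, we describe a job by $x_i=(\alpha_i\ell_i)^\rho$ and a worker by $p_i=\alpha_i^{-\rho}$. Utility is then $c-p\cdot x$.

We write $p=\bar p-\theta$, where the privately known type $\theta$ lies in the box $\Theta=\prod_i[0,\bar\theta_i]$ and $0<\bar\theta_i<\bar p_i$. The least skilled type is $\theta=0$. Types have a smooth, strictly positive probability density $f$ on $\Theta$. We let $t=t(\theta)=\sum_i\theta_i$ and $\mathbf 1=(1,\dots,1)$.

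**Technology.** A job produces
$$Y(x)=\frac{N(x)^\beta}{\beta},\qquad N(x)=\Big(\frac1d\sum_i x_i^\nu\Big)^{1/\nu},\tag{1}$$
where $0<\beta<1$, $\nu<1$ and $\nu\ne0$. Tasks are complements if $\nu<0$ and substitutes if $\nu>0$. Up to units, the BTZ technology with identical firms is $\nu=\beta=2/\rho$. Their wage schedule with heterogeneous firms and curvature $\eta<\rho/2$, held fixed, is $\nu=2/\rho$ and $\beta=2\eta/\rho$.

**Jobs.** The set of feasible jobs is $\mathcal X=\mathcal K\cap[0,\bar x]^d$, where $\bar x>0$ is an arbitrary cap and
$$\mathcal K=\{x\ge0:\ x_i\le Kx_j\text{ for all }i,j\}.$$
The constant $K>1$ bounds the task ratios. For substitutes we also allow $K=\infty$, which means $\mathcal K=\mathbb R^d_+$.

## 3 Planning Problem

The planner puts weight $m\in(0,1]$ on the lowest utility in the population and a smooth weight $w(\theta)\ge0$ on the utility of type $\theta$, with $m+\int w=1$. The planner faces incentive constraints and a resource constraint. The case $w=(1-m)f$ is the Lagrangian of a utilitarian problem with a utility floor, as in the 2022 version of BTZ, where $m$ is the multiplier on the floor. We set $g=f-w$, so that $\int g=m$.

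An economy is *symmetric* if $\Theta$, $\bar p$, $f$ and $w$ are invariant under permutations of the tasks. This allows correlated skills.

### 3.1 Incentive Compatibility

Let $u(\theta)$ be the utility of type $\theta$ in excess of that of type $0$. Incentive compatibility means that $u$ is convex and that the job of type $\theta$ is a subgradient of $u$ at $\theta$. After substituting the resource constraint, the planner maximizes
$$J(u)=\int_\Theta\Big(f\,\big(Y(\nabla u)-p\cdot\nabla u\big)-gu\Big)\,d\theta\tag{2}$$
over continuous convex functions with $u(0)=0$ and $\nabla u\in\mathcal X$ almost everywhere.

**Lemma 1.** The planning problem has a unique solution $u$, and $u$ is continuously differentiable in the interior of $\Theta$.

The proof is in Appendix A.1. We define the *price* of a job as
$$P(x)=\max_{\theta\in\Theta}\,\big(x\cdot\theta-u(\theta)\big),\qquad\text{so that}\qquad u(\theta)=\max_{x\in\mathcal X}\,\big(x\cdot\theta-P(x)\big).\tag{3}$$
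The price is the utility that the least skilled worker would lose by taking the job. Up to a constant, the tax on job $x$ is $Y(x)-\bar p\cdot x+P(x)$.

### 3.2 Bunching

**Definition.** A *job ladder* on an interval $I$ of prices is a smooth curve $x(q)$ of feasible jobs with $x_i>0$, $x_i'>0$ and $x_i''<0$ for every task. Its *bunches* are the disjoint simplices
$$B_q=\{\theta\ge0:\ x'(q)\cdot\theta=1\}.\tag{4}$$
The function $u$ *follows* the ladder if, for every $q\in I$, we have $B_q\subset\Theta$ and $u(\theta)=x(q)\cdot\theta-q$ on $B_q$.

In that case $u$ is smooth on the union of the bunches, and $\nabla u=x(q)$ on $B_q$. Each bunch has dimension $d-1$ and meets every skill axis. It therefore pools workers with every possible comparative advantage, which is what we mean by blunt bunching. We write $\Theta_q=\{\theta\ge0:x'(q)\cdot\theta\le1\}$ for the workers on or below $B_q$.

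**Definition.** The optimum is *balanced* if there is a constant $C$ such that $\partial_iu(r\mathbf 1)\le C\,\partial_ju(r\mathbf 1)$ for all $i,j$ and all small $r>0$.

The optimum is balanced whenever $K<\infty$. It is also balanced in every symmetric economy, because the unique solution is symmetric.

### 3.3 Taxation

The tax wedge $\tau_i$ on task $i$ and the distortion vector $\xi$ are defined by
$$1-\tau_i=\frac{p_i}{\partial_iY(x)},\qquad \xi_i=f\,p_i\frac{\tau_i}{1-\tau_i}=f\,\big(\partial_iY(x)-p_i\big).\tag{5}$$

## 4 Characterization

### 4.1 Blunt Bunching

**Theorem 1.** *Blunt Bunching.* Suppose that $K<\infty$, or that the economy is symmetric, or more generally that the optimum is balanced. Then there is $q^*>0$ such that $u$ follows a job ladder on $(0,q^*]$. Its bunches fill $\Theta_{q^*}\setminus\{0\}$.

The proof is in Appendix A.4. Nothing is assumed about hazard rates or the dependence between skills, and $m$ may be arbitrarily small.

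To see why the pooling is exact, average utility uniformly over the workers with a given index $t$. The average grows at the rate
$$\frac{d}{dt}\,\mathbb E_t[u]=\frac1d\sum_i\mathbb E_t[x_i]+\frac1t\sum_i\operatorname{Cov}_t(\theta_i,x_i).\tag{6}$$
Incentive compatibility makes the covariance term positive as soon as jobs differ among these workers. Tailoring jobs to comparative advantage thus creates rents at first order, and those rents are passed on to the whole population above. The output gain is also of first order, but it comes from few workers whose skills differ little. Near the bottom the cost exceeds the gain, and the planner does not tailor at all.

### 4.2 Optimal Tax Formula

**Theorem 2.** *Optimal Tax Formula on the Ladder.* Under the assumptions of Theorem 1, $q^*$ can be chosen so that the following hold.

(i) For every $q<q^*$, with $n$ the upward unit normal to $B_q$,
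$$\int_{B_q}\sum_i n_i\,p_i\,\frac{\tau_i}{1-\tau_i}\,f\,dS=\int_{\Theta\setminus\Theta_q}(f-w)\,d\theta.\tag{7}$$

(ii) There is a task mix $X>0$ with $N(X)=1$ such that, as $\theta\to0$,
$$\partial_iu(\theta)\sim X_i\left(\frac{f(0)\,(X\cdot\theta)^{d-1}}{m\,(d-1)!\,\prod_jX_j}\right)^{\frac1{1-\beta}}.\tag{8}$$
In particular, $1-\tau_i$ is of exact order $t^{d-1}$ for every task.

(iii) If tasks are complements, or $K=\infty$, or the economy is symmetric, then $X=\mathbf 1$. In these cases no constraint on jobs binds on the ladder, and for every $q<q^*$,
$$\int_{B_q}\theta\,(\xi\cdot n)\,dS=\int_{\Theta_q}(\xi-g\,\theta)\,d\theta.\tag{9}$$

The proof is in Appendix A.4. Equation (7) is the formula of Mirrlees (1971), Diamond (1998) and Saez (2001), with a bunch in place of a type. Equation (9) is the condition for the orientation of the bunch.

Wedges approach 100 percent because the bunches shrink to a point while the right side of (7) tends to $m$. With a single skill and a positive density, the same formula gives a wedge below 100 percent. Part (iii) says that all tasks contribute equal shares of output at the bottom. For complements this is true however asymmetric the skill distribution is.

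**Corollary 1.** *Closed Form.* In a symmetric economy, let $f_t$ be the density of the index $t$ and let $G(t)=\int_{\{t(\theta)>t\}}g$. There is $t^*>0$ such that every worker with $0<t<t^*$ has the job
$$x_1=\dots=x_d=\left(d\,\bar p_1-t+\frac{G(t)}{f_t(t)}\right)^{-\frac1{1-\beta}}.\tag{10}$$

### 4.3 Stability

Without a bound on task ratios, blunt bunching still does not require exact symmetry.

**Theorem 3.** *Stability.* Fix an economy with a balanced optimum. There is $q^*>0$ with the following property. For each $q_0\in(0,q^*)$, the optimum follows a job ladder on $[q_0,q^*]$ in every economy that has the same $\Theta$, $\mathcal X$ and $Y$ and whose $(f,w,\bar p,m)$ is sufficiently close in $C^3$.

The proof is in Appendix A.5. For $K=\infty$, a positive measure of workers is thus bluntly bunched in an open set of economies that contains all symmetric ones.

### 4.4 Rescaling and Rigidity

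The theorems rest on two propositions. Let
$$k=\frac{d-\beta}{1-\beta},\qquad u_\lambda(\theta)=\lambda^{-k}u(\lambda\theta).$$
For a mix $X\in\mathcal K$ with $X>0$ and $N(X)=1$, define
$$U^X(\theta)=\int_0^{X\cdot\theta}\Big(\frac{h_X\,y^{d-1}}{m}\Big)^{\frac1{1-\beta}}dy,\qquad h_X=\frac{f(0)}{(d-1)!\prod_iX_i}.\tag{11}$$
This function follows a straight ladder $x^X(q)$, a positive multiple of $q^{(k-1)/k}X$. We call $X$ *critical* if
$$\mu^X\cdot Z\ge0\ \text{ for all }Z\in\mathcal K,\qquad\text{where }\ \mu^X_i=\frac{1-X_i^\nu}{d\,X_i}.\tag{12}$$

**Proposition 1.** *Limit at the Bottom.* If the optimum is balanced, then $u_\lambda\to U^X$ locally uniformly as $\lambda\to0$, for some critical $X$. If $\nu<0$ or $K=\infty$, the only critical mix is $\mathbf 1$.

The proof is in Appendix A.2. It moves all jobs below a given output level toward the cheapest job at that level, keeping their prices fixed. Integrating the resulting inequalities over output levels shows that the task mix settles down.

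The function $u_\lambda$ solves a problem of the form
$$\max\int_{\Theta_j}\big(L_j(\theta,\nabla u)-g_ju\big)\,d\theta,\qquad L_j(\theta,x)=f_j(\theta)Y(x)-e_j(\theta)\cdot x,\tag{13}$$
over convex $u$ with $u(0)=0$ and $\nabla u\in\mathcal K\cap[0,\bar x_j]^d$. Its coefficients $f_j$, $e_j$ and $g_j$ are $f(\lambda\theta)$, $\lambda^{d-1}f(\lambda\theta)(\bar p-\lambda\theta)$ and $\lambda^dg(\lambda\theta)$. We say that a sequence of problems (13) with smooth coefficients *converges* if the boxes $\Theta_j$ exhaust $\mathbb R^d_+$, $\bar x_j\to\infty$, and $(f_j,e_j,g_j)\to(f(0),0,0)$ in $C^3$ on bounded sets.

**Proposition 2.** *Rigidity.* For each critical $X$ there is $r_0>0$ with the following property. Let $u_j$ solve a convergent sequence of problems, and let $u_j\to U^X$ locally uniformly. Then for large $j$, the function $u_j$ follows a job ladder on $[1-r_0,1+r_0]$. These ladders converge to $x^X$ in $C^2$.

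The proof is in Appendix A.3. It picks two jobs from the optimal menu, deletes every job priced between them, and inserts a ladder that joins them. The gain accrues over the whole price range, while the loss is confined to two thin layers. Repeating the comparison forces the distance from a ladder to be zero.

## 5 Conclusion

With bounded task ratios, or with symmetry across tasks, the optimal policy for the least skilled is a single job ladder however many skills there are. The one-dimensional tax formula applies to an endogenous skill index on that ladder.

The characterization is local. It does not give the size of the blunt region or describe the targeted bunching above it. We also leave open concave consumption utility, the reassignment of workers to firms, and unbalanced optima with unrestricted task ratios.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We use two standard facts. Gradients of convergent convex functions converge almost everywhere, and two Lipschitz functions have equal gradients almost everywhere on the set where they agree.

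On $\mathcal K$, the function $N$ is comparable to $|x|$. By the reverse Minkowski inequality,
$$D(x,z):=N(x+z)-N(x)-N(z)\ge0,$$
with equality only for proportional vectors. Hence $Y$ is strictly concave on $\mathcal K$. Its Hessian is negative definite at every positive job.

Let $\tilde u=u+\phi$ be convex with gradient in $\mathcal X$. Comparing $u$ with $\tilde u-\tilde u(0)$ gives
$$\int f\,\big(Y(\nabla\tilde u)-Y(\nabla u)\big)\le\int(f\,p\cdot\nabla\phi+g\phi)-m\phi(0).\tag{A.1}$$
After integration by parts, the integral on the right is at most $C\int_\Theta|\phi|+C\int_{\partial\Theta}|\phi|$.

### A.1 Lemma 1

The admissible set is compact under uniform convergence, and $J$ is continuous and strictly concave on it. This gives existence and uniqueness.

Suppose $u$ has two subgradients $z\pm e$, with $e\neq0$, at an interior point $\theta_0$. Let $l$ be the supporting affine function with slope $z$, so that $u-l\ge|e\cdot(\theta-\theta_0)|$. Put $\phi=(l+\varepsilon-u)_+$ and $A=\{\phi>0\}$.

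The convex set $A$ contains the cone from $\theta_0$ over $A\cap\partial\Theta$, so the area of $A\cap\partial\Theta$ is at most $C|A|$. Hence $|\int f\nabla\phi|$ and the right side of (A.1) are at most $C\varepsilon|A|$. Conditional on $A$, the mean of $\nabla u$ is therefore $z+O(\varepsilon)$, and the mean of $Y(\nabla u)$ is at least $Y(z)-C\varepsilon$. By strict concavity, the conditional law of $\nabla u$ converges to the point mass at $z$. Thus $\int|\nabla\phi|=o(|A|)$.

On the other hand, $\phi\ge\varepsilon/2$ on $\theta_0+\frac12(A-\theta_0)$. It vanishes on the translate of this set by $2\varepsilon e/|e|^2$, which lies in $\Theta$ for small $\varepsilon$. Hence $\int|\nabla\phi|\ge c|A|$, a contradiction. Finally, a differentiable convex function on an open set is $C^1$. ∎

### A.2 Proposition 1

Write $s(\theta)=N(\nabla u(\theta))$ and $\kappa=k/(k-1)$. The exponents satisfy
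$$(k-1)(1-\beta)=d-1,\qquad (k-1)(\kappa-1)=1,\qquad \kappa-\beta=d(\kappa-1).$$
For small $a>0$, let $y_a=a^\beta/\beta$ and
$$u^a(\theta)=\max\{x\cdot\theta-P(x):\ x\in\mathcal X,\ N(x)\ge a\}.$$
Then $u^a\le u$, with equality where $s\ge a$, and $Y(\nabla u^a)\ge y_a$.

**Lemma 2.** If the optimum is balanced, then $ct^k\le u\le Ct^k$ and $ct^{k-1}\le s\le Ct^{k-1}$.

*Proof.* Choose $C_0$ so large that, for all $\theta\in\Theta\setminus\{0\}$, the job $x$ at the point $t(\theta)\mathbf 1/C_0$ satisfies $\sum_ix_i\le C_0\min_ix_i$. The supporting plane at that point gives
$$u(\theta)\ge u\big(t(\theta)\mathbf 1/C_0\big).\tag{A.2}$$

For the upper bounds, let $b=u(r\mathbf 1)$ with $r$ small. By (A.2), $\{u<b\}\subset\{t<C_0r\}$, so $\int_{\{u<b\}}|\nabla u|\le Cbr^{d-1}$. Apply (A.1) to $\max(u,b)$. Since $p\cdot\nabla\phi\le0$, Hölder's inequality gives
$$mb/2\le\int_{\{u<b\}}fY(\nabla u)\le Cb^\beta r^{d-\beta}.$$
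Thus $b\le Cr^k$. Monotonicity gives $u\le Ct^k$, and convexity gives $|\nabla u|\le Ct^{k-1}$.

For the lower bounds, let $R(a)=\max\{t(\theta):u(\theta)\le at(\theta)\}$. Where $s<a$ we have $u\le\theta\cdot\nabla u\le Cat$, and hence $t\le R(Ca)$. Also $u^a\ge-P(a\mathbf 1)\ge-aR(a)$. Therefore $0\le u-u^a\le CaR(Ca)$.

Let $R=R(a/4C_0)$. By (A.2), $u\le aR/4C_0$ on $[0,R/C_0]^d$, so $s\le a/2$ on $[0,R/2C_0]^d$. Applying (A.1) to $u^a$ yields
$$a^\beta R(a/4C_0)^d\le CaR(Ca).$$
The function $\varrho(a)=R(a)/a^{\kappa-1}$ thus satisfies $\varrho(a/4C_0)^d\le C\varrho(Ca)$ for small $a$. It is bounded for $a$ away from zero. Since $d>1$, induction shows that it is bounded everywhere. This gives $u\ge ct^k$, and then $s\ge cu/t\ge ct^{k-1}$. ∎

**Lemma 3.** *Monotonicity Formula.* Suppose the optimum is balanced, and let
$$\mathcal D(a)=a^{\beta-1-\kappa}\min_{z\in\mathcal K,\,N(z)=a}\ \int_{\{s<a\}}D(\nabla u,z)\,d\theta.$$
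Then $\int_0^{a_0}\mathcal D(a)\,da/a<\infty$ for some $a_0>0$.

*Proof.* Fix a small $a$, and let $z$ minimize $P$ over the feasible jobs with $N\ge a$. Since $P$ is nondecreasing, we may take $N(z)=a$. A worker who chooses a job with $N\ge a$ prefers it to the cheaper job $z$. Hence
$$s(\theta)\ge a\quad\Longrightarrow\quad\psi(\theta):=\theta\cdot(\nabla u(\theta)-z)/t\ge0.\tag{A.3}$$
Define
$$u^\varepsilon_*(\theta)=u((1-\varepsilon)\theta)+\varepsilon z\cdot\theta,\qquad\tilde u=\max(u^a,u^\varepsilon_*),\qquad A_\varepsilon=\{s\ge a,\ u^\varepsilon_*>u\}.$$

The function $\psi$ is nondecreasing along rays from the origin. On $A_\varepsilon$ we have $\psi((1-\varepsilon)\theta)<0\le\psi(\theta)$. So $A_\varepsilon$ meets each ray within an interval of length $O(\varepsilon)$, and $s((1-\varepsilon)\theta)<a$ on $A_\varepsilon$ by (A.3). By Lemma 1, $s$ is continuous along interior rays. Dominated convergence gives $\int_{A_\varepsilon}(Y(\nabla u)-y_a)=o(\varepsilon)$.

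By Lemma 2, $\phi=\tilde u-u$ is supported in $\{t\le Ca^{\kappa-1}\}$, where $|\phi|\le|u_*^\varepsilon-u|\le C\varepsilon a^\kappa$. Since $\phi(0)=0$, the right side of (A.1) is at most $C\varepsilon a^{2\kappa-1}$.

For the left side, almost everywhere
$$Y(\nabla\tilde u)-Y(\nabla u)\ge\big(y_a-Y(\nabla u)\big)_+-\big(y_a-Y(\nabla u_*^\varepsilon)\big)_+-\big(Y(\nabla u)-y_a\big)1_{A_\varepsilon}.$$
A change of variables turns the integral of the middle term against $f$ into
$$(1-\varepsilon)^{-d}\int_{\{s<a\}}f\Big(\frac{\theta}{1-\varepsilon}\Big)\Big(y_a-Y\big((1-\varepsilon)\nabla u+\varepsilon z\big)\Big)_+d\theta.$$
Superadditivity gives $N((1-\varepsilon)\nabla u+\varepsilon z)\ge s+\varepsilon(a-s+D(\nabla u,z))$. Divide (A.1) by $\varepsilon$ and let $\varepsilon\to0$, using Fatou's lemma. The term with $\theta\cdot\nabla f$ is $O(a^{2\kappa-1})$, so
$$\int_{\{s<a\}}f\,s^{\beta-1}D(\nabla u,z)\le\int_{\{s<a\}}f\,\Psi(s,a)+Ca^{2\kappa-1},\tag{A.4}$$
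where $\Psi(s,a)=\frac d\beta(a^\beta-s^\beta)-s^{\beta-1}(a-s)$.

The left side of (A.4) is at least $ca^\kappa\mathcal D(a)$. On the right we use the exact cancellation
$$\int_s^\infty\Psi(s,a)\,a^{-\kappa-1}da=\frac{s^{\beta-\kappa}}{\kappa}\Big(\frac d{\kappa-\beta}-\frac1{\kappa-1}\Big)=0.$$
Integrate (A.4) against $a^{-\kappa-1}da$ over $(a_1,a_0)$, and exchange the order of integration. By the cancellation, a worker with $a_1\le s<a_0$ contributes $-\int_{a_0}^\infty\Psi a^{-\kappa-1}da\le Cs^{\beta-1}\le Ct^{1-d}$, which is integrable over $\Theta$. A worker with $s<a_1$ contributes at most $Ca_1^{\beta-\kappa}$, and such workers have measure at most $Ca_1^{\kappa-\beta}$. The error term is integrable because $\kappa>1$. The total is bounded independently of $a_1$. ∎

**Limits have a constant task mix.** By Lemma 2, every sequence $\lambda_j\to0$ has a subsequence along which $u_{\lambda_j}$ converges locally uniformly to a convex function $U$ on $\mathbb R^d_+$. The limit obeys the bounds of Lemma 2.

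Fix $M>0$. By Lemma 3 there are $a_j\in[M\lambda_j^{k-1},2M\lambda_j^{k-1}]$ with $\mathcal D(a_j)\to0$. Rescale, and pass to a further subsequence along which the rescaled minimizers converge to some $z\ne0$. Fatou's lemma gives $D(\nabla U,z)=0$ almost everywhere on $\{N(\nabla U)<M\}$. Since $M$ is arbitrary, $U=\varphi(X\cdot\theta)$ for a convex function $\varphi$ and a mix $X\in\mathcal K$ with $N(X)=1$. Since $U>0$ on every axis away from the origin, $X>0$.

**Limits are optimal.** Let $\tilde U$ be continuous and convex, with gradient in $\mathcal K$, and equal to $U$ for $t\ge R$. We claim that
$$f(0)\int\big(Y(\nabla\tilde U)-Y(\nabla U)\big)+m\tilde U(0)\le0.\tag{A.5}$$
Let $F$ be the supremum of the tangent planes of $\tilde U$ at points with $t<R+1$. Consider the function equal to $F+\varepsilon$ on $\{t\le R+1\}$ and to $\max(F+\varepsilon,u_{\lambda_j})$ on $\{t\ge R\}$. For large $j$ the two definitions agree on the overlap, so the function is convex and feasible. It equals $u_{\lambda_j}$ outside a fixed bounded set, because $F$ is Lipschitz and $u_{\lambda_j}\ge ct^k$. Apply the rescaled (A.1), let $j\to\infty$, and then let $\varepsilon\to0$. This proves (A.5).

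The index $y=X\cdot\theta$ has density $h_Xy^{d-1}$ under $f(0)\,d\theta$. For competitors $\tilde\varphi(X\cdot\theta)$ that agree with $U$ when $y\ge R$, the objective in (A.5) is, up to a constant,
$$\int_0^R\big(h_Xy^{d-1}(\tilde\varphi')^\beta/\beta-m\tilde\varphi'\big)\,dy.$$
Subject to $\tilde\varphi'\le\varphi'(R+)$, the unique pointwise maximizer is the integrand of (11) truncated at $\varphi'(R+)$. It is nondecreasing, hence admissible, so it equals $\varphi'$. Letting $R\to\infty$ gives $U=U^X$.

Next, add $\varepsilon\zeta Z$ to the ladder $x^X$, where $Z\in\mathcal K$ and $\zeta\ge0$ is smooth with compact support. To first order, utility changes by $\zeta\,Z\cdot\theta$. Regard $\zeta$ as a function of $y$. The mean of $\theta_i$ given $y$ is $y/(dX_i)$, and $\partial_iN(X)=X_i^{\nu-1}/d$. The first variation is therefore
$$\int f(0)\nabla Y(\nabla U^X)\cdot\nabla(\zeta\,Z\cdot\theta)=m\int\Big(\zeta'y\sum_i\frac{Z_i}{dX_i}+\zeta\,\nabla N(X)\cdot Z\Big)dy=-m\,(\mu^X\cdot Z)\int\zeta\,dy.\tag{A.6}$$
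By (A.5), $X$ is critical.

**Critical mixes.** Note that $\mu^X\cdot X=0$. Suppose $X\ne\mathbf 1$ is critical. If $\nu<0$, then
$$\mu^X\cdot\mathbf 1=\frac1d\sum_i(1-X_i^\nu)(X_i^{-1}-1)<0,$$
a contradiction. If $K=\infty$, then $\mu^X\ge0$, so $\mu^X=0$ and $X=\mathbf 1$, again a contradiction.

In the remaining case, $\nu>0$ and $K<\infty$, and $X$ minimizes $\mu^X\cdot Z$ over $\mathcal K$. Both $I^+=\{i:X_i>1\}$ and $I^-=\{i:X_i<1\}$ are nonempty. By minimality, no coordinate in $I^+$ can be raised within $\mathcal K$, and none in $I^-$ can be lowered. Hence $X_i=KX_j$ for all $i\in I^+$ and $j\in I^-$. Together with $N(X)=1$, this determines $X$ from $I^\pm$, so there are finitely many critical mixes.

The set of limit points of the continuous curve $\lambda\mapsto u_\lambda$ is connected and finite, so it is a single function $U^X$. This proves Proposition 1. ∎

For later use, let $V=\{Z:Z_i=KZ_j\text{ for }i\in I^+,j\in I^-\}$, with $V=\mathbb R^d$ if $X=\mathbf 1$. A neighborhood of $X$ in $V$ lies in $\mathcal K$. If $X\ne\mathbf 1$, then $\mu^X\cdot Z$ is a positive multiple of $\sum_{i\in I^+,j\in I^-}(KZ_j-Z_i)$. In all cases,
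$$\mu^X\in V^\perp,\qquad\mu^X\cdot Z\ge c\operatorname{dist}(Z,V)\quad\text{for }Z\in\mathcal K.\tag{A.7}$$

### A.3 Proposition 2

We take $j$ large and drop it from the notation, so that $u$, $L$, $g$, $P$ and $\mathcal X$ refer to problem $j$. Constants do not depend on $j$. The functions $u$ are uniformly Lipschitz on bounded sets, since they are convex, nondecreasing and convergent. So are the functions $P$, since $U^X$ grows superlinearly and the maximizers in the definition of $P$ therefore stay bounded.

**Stationary ladders.** Let $x(q)$ be a ladder with values in $V$. We call the union of its bunches its *band*. On the band, define $q(\theta)$ by $\theta\in B_{q(\theta)}$, and let
$$U(\theta)=\max_q\,(x(q)\cdot\theta-q),\qquad\xi=L_x(\theta,\nabla U).$$
The ladder is *stationary* if, for all smooth compactly supported $\zeta$ with values in $V$,
$$\int(\xi\cdot\nabla\phi-g\phi)=0,\qquad\text{where }\phi(\theta)=\zeta(q(\theta))\cdot\theta.\tag{A.8}$$
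This is the first variation of the objective along $x+\varepsilon\zeta$. By Fubini's theorem, under such variations the objective equals a constant minus $\int\mathcal A(x,x')\,dq$, where
$$\mathcal A(x,b)=\int_{\{\theta\ge0,\ b\cdot\theta\le1\}}\big(L_x(\theta,x)\cdot b+g\,(1-b\cdot\theta)\big)\,d\theta.$$
As $j\to\infty$, this function converges locally in $C^3$ to
$$\frac{f(0)}{d!}\sum_i\partial_iY(x)\prod_{i'\ne i}b_{i'}^{-1},$$
whose Hessian in $b$ is positive definite. Stationarity is therefore a regular second-order differential equation in $V$, with a smooth right side that converges in $C^1$. By (A.6) and (A.7), $x^X$ solves the limit equation.

Choose $r_0$ so small that no nonzero solution of the linearized limit equation vanishes twice on $[1-4r_0,1+4r_0]$. From now on, ladders are stationary and lie in a small fixed $C^2$ neighborhood of $x^X$ on this interval. The inverse function theorem, applied to initial data at $q=1$, gives the following.

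*Joining property.* Let $1-q_1$ and $q_2-1$ lie in $[r_0,3r_0]$. Let $z_1,z_2\in V$ satisfy $|z_i-x(q_i)|\le\delta$, with $\delta$ small. Then there is a stationary ladder $\hat x$ with $\hat x(q_i)=z_i$ and $\|\hat x-x\|_{C^2}\le C\delta$.

**The cost of tailoring.** Identify $B_q$ with the standard simplex through $\omega_i=x_i'(q)\theta_i$. Write $\langle\cdot\rangle_{B_q}$ and $\langle\cdot\rangle_{\partial B_q}$ for uniform averages in these coordinates, over the simplex and over its relative boundary. For $\phi$ vanishing at the two ends of the band, the divergence theorem gives
$$\int(\xi\cdot\nabla\phi-g\phi)=-\int(\operatorname{div}\xi+g)\phi-\sum_i\int_{\{\theta_i=0\}}\xi_i\phi=-\int\Gamma_q(\phi)\,dq,\tag{A.9}$$
where $\Gamma_q(\phi)=\langle b_q\phi\rangle_{\partial B_q}-\langle a_q\phi\rangle_{B_q}$. The bounded densities $a_q$ and $b_q$ depend continuously on $(x,x',x'')$ and on the coefficients of the problem. By (A.8), the vector $\Gamma_q(\theta)$ lies in $V^\perp$.

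When $V\ne\mathbb R^d$, we add to $\xi$ the multiplier $\mu(q(\theta))$, where $\mu(q)=\Gamma_q(\theta)\big/\frac{d}{dq}|\Theta_q|$. Since $\nabla q\in V$, this field has zero divergence, and it changes $\Gamma_q(\theta)$ by $-\mu(q)\frac{d}{dq}|\Theta_q|$. We keep the notation $\xi$ and $\Gamma_q$ for the modified objects. In all cases $\Gamma_q$ now annihilates linear functions. It also annihilates constants, because $x'(q)\cdot\theta=1$ on $B_q$.

For $x^X$ in the limit problem, (A.6) shows that $\mu$ is a positive multiple of $\mu^X$ and that $\xi$ is a positive function of $q$ times $(1/X_i)_i$. In the coordinates $X_i\theta_i$, this field is symmetric and constant on bunches. So $a_q$ and $b_q$ are constant on each bunch, and they are equal and positive. For all our ladders, $a_q$ and $b_q$ are uniformly close to this common value.

Call a point of $B_q$ *central* if $\max_i\omega_i\le1/(d-\frac12)$. Central points make up a fixed positive fraction of the bunch. Let $\psi\ge0$ be convex on $B_q$ and vanish at a central point $\omega$. The cone from $\omega$ over facet $i$ has relative volume $\omega_i$. On this cone, the mean of $\psi$ is at most $\frac{d-1}d$ times its mean on the facet. Hence $\langle\psi\rangle_{B_q}\le\frac{d-1}{d-1/2}\langle\psi\rangle_{\partial B_q}$, and so
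$$\Gamma_q(\psi)\ge c\langle\psi\rangle_{\partial B_q}\ge c\langle\psi\rangle_{B_q}.\tag{A.10}$$
Subtracting a supporting affine function shows that $\Gamma_q\ge0$ on all convex functions. Every convex $\psi\ge0$ also satisfies
$$\langle\psi\rangle_{B_q}\le\langle\psi\rangle_{\partial B_q}\le C\,\Gamma_q(\psi)+C\langle\psi\rangle_{B_q}.\tag{A.11}$$

**Excess.** For a job $z$, let $\Lambda(z)=L(\theta,\nabla U)+\xi\cdot(z-\nabla U)-L(\theta,z)$. By the concavity properties of $Y$ and by (A.7), on bounded subsets of $\mathcal K$,
$$c\,\Lambda(z)\le|z-\nabla U|^2+\operatorname{dist}(z,V)\le C\Lambda(z).\tag{A.12}$$
We measure the distance of $u$ from the ladder by
$$E(x,r)=\int_{\{|q(\theta)-1|\le r\}}\big((u-U)^2+\Lambda(\nabla u)\big)\,d\theta+\int_{1-r}^{1+r}\Gamma_q(u)\,dq.$$

**Lemma 4.** *Excess Decay.* There are constants $c$ and $C$ with the following property. Let $r_0\le r-h<r\le3r_0$ and $\delta>0$. Suppose that $E(x,r)\le h\delta^2$ and $\sigma:=\delta^{1/(d+2)}\le ch$. Then there is a stationary ladder $\hat x$ with
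$$\|\hat x-x\|_{C^2}\le C\delta,\qquad E(\hat x,r-h)\le C\sigma\delta^2.$$

*Proof.* Let $v=u-U$. Since $v$ is Lipschitz and $\int v^2\le\delta^2$, we have $|v|\le C\sigma^2$ on the band $|q-1|\le r$.

*Step 1: two jobs from the menu.* Let $M$ be a constant to be fixed below. By Fubini's theorem and Markov's inequality, there is $q^\circ$ in the middle third of $[1+r-h,1+r]$ such that $u$ is differentiable almost everywhere on $B_{q^\circ}$ and, with $q^\pm=q^\circ\pm M\delta$,
$$\langle v^2+\Lambda(\nabla u)\rangle_{B_{q^\circ}}+\Gamma_{q^\circ}(u)+\Gamma_{q^-}(u)+\Gamma_{q^+}(u)+\frac1{M\delta}\int_{q^-}^{q^+}\langle|\nabla v|^2\rangle_{B_q}dq\le C\delta^2.\tag{A.13}$$
Here $C$ does not depend on $M$.

Pick a central point $\theta^\circ\in B_{q^\circ}$ of differentiability at which $v^2+\Lambda(\nabla u)\le C\delta^2$. Let $l$ be the tangent plane of $u$ there. Let $z_2$ be the projection of $\nabla u(\theta^\circ)$ on $V$, and set
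$$q_2=P(z_2),\qquad l_2(\theta)=z_2\cdot\theta-q_2.$$
By (A.12), $z_2$ is feasible, $|l_2-l|\le C\delta^2$ on the band, and $|q_2-q^\circ|+|z_2-x(q_2)|\le C\delta$. Also $l_2\le u$.

Construct $z_1,q_1,l_1$ in the same way at the lower end. Let $\hat x$ be the ladder given by the joining property, and mark its objects with hats. We claim that
$$\langle u-l_i\rangle_{\partial\hat B_{q_i}}\le C\delta^2,\qquad i=1,2.\tag{A.14}$$

Take $i=2$. Since $\hat x'(q_2)=x'(q^\circ)+O(\delta)$ and $x''\le-c\mathbf 1$, we can fix $M$ so that $\hat B_{q_2}$ lies between $B_{q^-}$ and $B_{q^+}$. By (A.10) and (A.13), $\langle u-l\rangle_{B_{q^\circ}}\le C\delta^2$. Between $B_{q^-}$ and $B_{q^+}$ we have $|\nabla(u-l)|\le|\nabla v|+C\delta$. The last term of (A.13) and the Cauchy–Schwarz inequality then give $\langle u-l\rangle_{B_{q^\pm}}\le C\delta^2$. By (A.11) and (A.13), the same bound holds on $\partial B_{q^\pm}$. Convexity along rays from the origin transfers it to $\partial\hat B_{q_2}$. The case $i=1$ is identical.

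*Step 2: the comparison menu.* Truncate the new ladder by setting $\hat U=\max_{q_1\le q\le q_2}(\hat x(q)\cdot\theta-q)$, so that $\hat U=l_i$ beyond $\hat B_{q_i}$. Extend $\hat\xi$ and $\hat\Lambda$ by freezing the job and the multiplier at their end values. Then $\hat\xi$ is Lipschitz and (A.12) still holds on bounded sets. For $q\ge0$, let
$$W(q,\theta)=\max\{z\cdot\theta:\ z\in\mathcal X,\ P(z)\le q\}.$$
This function is concave in $q$, and $u=\max_q(W(q,\cdot)-q)$. We call a maximizer a price *chosen* at $\theta$. Define
$$u^{\rm out}=\max_{q\notin(q_1,q_2)}\big(W(q,\cdot)-q\big),\qquad\tilde u=\max(u^{\rm out},\hat U),\qquad\chi_i(\theta)=W(q_i,\theta)-z_i\cdot\theta.$$
The function $\tilde u$ is convex with gradient in $\mathcal X$. Each $\chi_i$ is convex, homogeneous of degree one and uniformly Lipschitz, and $0\le\chi_i\le u-l_i$.

If some chosen price lies outside $(q_1,q_2)$, then $u^{\rm out}=u$. Otherwise, concavity in $q$ gives $u^{\rm out}=\max_i(l_i+\chi_i)$.

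*Step 3: two thin layers.* If $q$ is chosen at $\theta$, then
$$u(b\theta)\ge b\,u(\theta)+(b-1)q\qquad\text{whenever }b>0\text{ and }b\theta\text{ is a type}.\tag{A.15}$$
This implies that chosen prices are nondecreasing along rays. On the band, $U(b\theta)=bU(\theta)+(b-1)q(\theta)+O((b-1)^2)$. Take $b=1\pm\sigma$ and use $|v|\le C\sigma^2$. Every price chosen at $\theta$ is then within $C\sigma$ of $\hat q(\theta)$, as long as $|\hat q(\theta)-1|\le r-h/8$.

On $\hat B_{q_i}$ we have $\chi_i\le u-\hat U\le C\sigma^2$. By homogeneity, $\chi_i\le C\sigma^2$ on the band. Between the two end bunches,
$$\hat U-l_i\ge c\,(\hat q-q_i)^2.\tag{A.16}$$
Define layer $i$ by $|\hat q-q_i|\le C_1\sigma$, with $C_1$ large. It follows that $\tilde u=\hat U$ in the region $\Omega$ between the layers. It also follows that $\tilde u=u$ below the lower layer and above the upper layer. In particular $\tilde u(0)=0$. Since $\sigma\le ch$, the region $\Omega$ contains $\{|\hat q-1|\le r-h\}$.

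*Step 4: losses in the layers.* In layer $i$, the function $\tilde u$ equals $u$, $\hat U$ or $l_i+\chi_i$. In the last case, $|z_i-\nabla\hat U|^2\le C(\hat U-l_i)\le C\chi_i$ by (A.16). In all three cases, (A.12) gives, almost everywhere,
$$\hat\Lambda(\nabla\tilde u)-\hat\Lambda(\nabla u)\le C(|\nabla\chi_i|+\chi_i).$$
The total variation of a nonnegative convex function on a segment is at most the sum of its end values. Apply this to the chords of $\hat B_{q_i}$ parallel to its edges, and use homogeneity for the radial derivative. This gives
$$\langle|\nabla\chi_i|+\chi_i\rangle_{\hat B_{q_i}}\le C\langle\chi_i\rangle_{\partial\hat B_{q_i}}\le C\delta^2,$$
where the last inequality is (A.14). Hence the integral of $\hat\Lambda(\nabla\tilde u)-\hat\Lambda(\nabla u)$ over the layers is at most $C\sigma\delta^2$.

Next let $\gamma=\tilde u-\hat U$ in the part of layer $i$ where $q_1\le\hat q\le q_2$, and $\gamma=u-\tilde u$ in the rest of the layer. Then $0\le\gamma\le u-l_i$. Let $b\theta$ be the point of $\hat B_{q_i}$ on the ray through $\theta$. We claim that
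$$\gamma(\theta)\le C\,(u-l_i)(b\theta).$$
This is clear if $\gamma(\theta)\le\chi_i(\theta)$. Otherwise, by Step 2, some price $q$ chosen at $\theta$ lies weakly on the opposite side of $q_i$ from $\hat q(\theta)$. Then $(b-1)(q-q_i)\ge0$, and (A.15) gives $(u-l_i)(b\theta)\ge b\,(u-l_i)(\theta)$, which proves the claim.

By (A.11) and (A.14), the integral of $\gamma$ over the layers is at most $C\sigma\delta^2$. The same bound holds for its surface integral over their intersections with the coordinate faces.

*Step 5: comparison.* Optimality of $u$ gives
$$0\le\int\big(\hat\Lambda(\nabla\tilde u)-\hat\Lambda(\nabla u)\big)+\int\big(\hat\xi\cdot\nabla(u-\tilde u)-g(u-\tilde u)\big).$$
Integrate the last term by parts as in (A.9). Since $\hat\Gamma_q(\hat U)=0$, it equals $-\int_{q_1}^{q_2}\hat\Gamma_q(u)\,dq$ plus integrals of $\gamma$ against bounded densities. By Step 4,
$$\int_\Omega\hat\Lambda(\nabla u)+\int_{q_1}^{q_2}\hat\Gamma_q(u)\,dq\le C\sigma\delta^2.\tag{A.17}$$

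It remains to bound $\hat v=u-\hat U$. Its mean on $\hat B_{q_2}$ is $O(\delta^2)$, and $\int|\nabla\hat v|^2\le C\delta^2$ between the end bunches. By the Cauchy–Schwarz inequality across layer 2, its mean on the top bunch of $\Omega$ is $O(\sigma^{1/2}\delta)$. The region $\Omega$ is uniformly bi-Lipschitz to a fixed cylinder. Poincaré's inequality, (A.12) and (A.17) give $\int_\Omega\hat v^2\le C\sigma\delta^2$. ∎

**Iteration.** Fix a small $\delta_0>0$, and let $x^0$ be the stationary ladder with the same initial data as $x^X$ at $q=1$. Since $u_j\to U^X$, we have $E(x^0,3r_0)\le r_0\delta_0^2$ for large $j$. Put
$$h_n=2^{-n}r_0,\qquad\delta_n=4^{-(d+2)n}\delta_0,\qquad\sigma_n=4^{-n}\delta_0^{1/(d+2)}.$$
If $\delta_0$ is small, then $\sigma_n\le ch_n$ and $C\sigma_n\delta_n^2\le h_{n+1}\delta_{n+1}^2$ for every $n$. Lemma 4 inductively gives stationary ladders $x^n$ with
$$E(x^n,r_0+2h_n)\le h_n\delta_n^2,\qquad\|x^{n+1}-x^n\|_{C^2}\le C\delta_n.$$
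They remain in the fixed neighborhood of $x^X$ and converge in $C^2$ to a stationary ladder, which is smooth because it solves the differential equation. Since the excess tends to zero, $u$ follows this ladder on $[1-r_0,1+r_0]$. Finally, $\delta_0$ can be taken arbitrarily small as $j\to\infty$, so these ladders converge to $x^X$. ∎

### A.4 Theorems 1 and 2 and Corollary 1

By Propositions 1 and 2, for every small $\lambda$ the function $u_\lambda$ follows a stationary ladder in $V$ on $[1-r_0,1+r_0]$. Hence $u$ follows such a ladder on $[(1-r_0)\lambda^k,(1+r_0)\lambda^k]$.

These ladders agree where their price ranges overlap. Indeed, suppose jobs $x$ and $z$ have the same price and each is chosen on a simplex that meets every ray. Then $x\cdot\theta\ge z\cdot\theta\ge x\cdot\theta$ for all $\theta\ge0$, so $x=z$. The ladders thus form a single ladder on some interval $(0,q^*]$. Its rescalings converge to $x^X$ in $C^2$, so its bunches shrink to the origin. This proves Theorem 1 and (8). The order of $1-\tau_i$ follows from (5).

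Now let $\xi$ be as in (5), and let $\phi$ be affine with $\nabla\phi\in V$. Since $x'(q)\in V$ and $x'(q)\cdot\theta=1$ on $B_q$, stationarity applies to $\zeta(q(\theta))\phi(\theta)$ for every scalar test function $\zeta$. By the coarea formula,
$$\int_{B_q}\phi\;\xi\cdot n\,dS-\int_{\Theta_q}(\xi\cdot\nabla\phi-g\phi)\,d\theta$$
does not depend on $q$.

As $q\to0$, the second integral vanishes, because $|\xi|\le Ct^{1-d}$. In the first, $\xi\cdot n$ is positive and its integral tends to the value for $U^X$, which is $m$ by (11). The constant is therefore $m\phi(0)$. Taking $\phi=1$ gives (7).

If $\nu<0$ or $K=\infty$, then $X=\mathbf 1$ by Proposition 1. In a symmetric economy $U^X$ is symmetric, so again $X=\mathbf 1$. In these cases the ladder lies in the interior of $\mathcal X$ once $q^*$ is small, and $V=\mathbb R^d$. Taking $\phi=\theta_i$ gives (9).

In a symmetric economy, the job at price $q$ is determined by $u$ and is therefore symmetric. Thus $x(q)$ has the form $s\mathbf 1$, and the bunches are level sets of $t$. Equation (7) becomes $f_t(t)\big(s^{\beta-1}-d\,\bar p_1+t\big)=G(t)$, which is (10). ∎

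### A.5 Theorem 3

Let $u$ be the optimum of the fixed economy, with $X$ and $r_0$ as in Propositions 1 and 2. By compactness and uniqueness, the optimum depends continuously on $(f,w,\bar p,m)$ in the uniform norm.

Suppose the theorem fails. Then for each $j$ there is $q_{0,j}<1/j$ such that arbitrarily close economies have optima that follow no ladder on $[q_{0,j},1/j]$. Choose one whose data are within $1/j$ and whose optimum $u^j$ satisfies $\|u^j-u\|_\infty\le q_{0,j}/j$.

By the patching argument in Appendix A.4, there is $q_j\in[q_{0,j},1/j]$ such that $u^j$ follows no ladder on $[(1-r_0)q_j,(1+r_0)q_j]$. Rescale by $\lambda_j=q_j^{1/k}$. The rescaled problems converge. Their solutions differ from $u_{\lambda_j}$ by at most $1/j$, so they converge to $U^X$. This contradicts Proposition 2. ∎
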